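\documentclass[aps,11pt,twoside]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{remark}{\medskip\noindent\textbf{Remark~}}{\medskip}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{{\openone}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cvartheta}{\widetilde\vartheta}
\newcommand{\calpha}{\widetilde\alpha}
\newcommand{\Galpha}{\widehat\alpha}

\begin{document}

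\title{Zero-error communication with limited entanglement, \protect\\
       history states and the insufficiency of unitary encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Duan, Severini and Winter attached three entanglement-assisted independence
numbers to a quantum channel, according to whether the sender encodes by
unitaries, by channels, or by maps that need not preserve the trace. They
asked whether the three have the same asymptotic capacity. If a vanishing
error is allowed, unitary encodings and $\log d$ ebits per use are known to
suffice for every channel of input dimension $d$.

We show that for zero error neither suffices. We construct quantum channels
with arbitrarily large $d$ whose entanglement-assisted zero-error capacity is
$2\log d-O(\log\log d)$, while unitary encodings attain at most $\log(5d)$.
Sending $N$ messages through $k$ uses of these channels requires a shared
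state of Schmidt rank at least $N/5^k$. In this measure, reaching the capacity
takes nearly twice as many ebits as dense coding over a perfect channel of the
same dimension. The codewords are mixtures of history states of a decoding
circuit.

For a second family we determine the whole trade-off between Schmidt rank and
zero-error rate, up to an additive $O(\log\log d)$ in the rate. We also obtain
channels for which all three capacities differ, and non-commutative graphs
with Haemers bound at most $5$ and entanglement-assisted independence number
at least $d^2/\log^2 d$.
\end{abstract}

\maketitle

\section{Dense coding, entanglement and zero-error communication}
\label{sec:intro}
In dense coding~\cite{BW}, the sender applies one of $d^2$ unitaries to her
half of a maximally entangled state of Schmidt rank $d$, and transmits that
half through a perfect channel. She thereby sends $2\log d$ bits at the price
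of $\log d$ ebits. (Logarithms are to base two.) As long as the error
probability only has to vanish asymptotically, protocols of this shape remain
optimal for noisy channels. The entanglement-assisted capacity~\cite{BSST} of
any channel with input dimension $d$ is approached by sharing one pure state
of Schmidt rank at most $d$ per channel use, applying a unitary to the
sender's halves, and transmitting all of them~\cite{HDW}. In particular, the
trade-off between entanglement and communication rate~\cite{Shor} is flat
beyond $\log d$ ebits.

The corresponding zero-error theory, which extends that of
Shannon~\cite{Shannon} and Lov\'asz~\cite{Lovasz}, was developed by Duan,
Severini and Winter~\cite{DSW}. They describe a channel by an operator space
$S$, its non-commutative graph, and define three assisted independence numbers
\[
  \calpha_U(S) \leq \calpha(S) \leq \Galpha(S).
\]
These count the messages that can be sent with unitary encodings, with
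arbitrary encoding channels, and with encodings that need not preserve the
trace. Write $C_{0U}$, $C_{0E}$ and $\widehat{C}_{0E}$ for the resulting
capacities. In~\cite[Sec.~VI]{DSW} it is asked whether these coincide, and
in~\cite[Sec.~VII]{DSW} whether the dimension of the entangled state can be
bounded in advance. The questions are related, because a unitary code uses
Schmidt rank at most $d$ per channel use. Equality of $C_{0U}$ and $C_{0E}$
would therefore carry the above picture over to zero error.

We show that this equality fails, by a factor approaching two. For every
$n\geq2$ we give an explicit graph $S_n$ in dimension $d=(n+1)2^n$ with
\[
  2n \leq C_{0E}(S_n) \leq 2n+7,
  \qquad
  n-\log n \leq C_{0U}(S_n) \leq n+\log(5n+5).
\]
The reason is that $N$ messages over $k$ uses need Schmidt rank at least
$N/5^k$. So these channels come close to the largest possible rate $2\log d$,
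but all except $\log 5$ of the bits cost one ebit each. Here and below, ebits
are counted by the logarithm of the Schmidt rank. We prove a similar bound for
every R\'enyi entropy of fixed order below one, but none for the von Neumann
entropy. The examples are quantum channels, and we make no claim about
classical ones.

Entanglement is known to help in zero-error communication even over classical
channels, both for one use~\cite{CLMW} and asymptotically~\cite{LMMOR}. For
quantum channels, Duan~\cite{Duan} found examples with no unassisted
zero-error capacity and with $C_{0E}=2\log d-2$; see
also~\cite[Sec.~VI]{DSW}. That rate, however, is attained by unitary
encodings. Feng and Severini~\cite{FS} studied $\calpha_U$ and $\calpha$ for
channels built from association schemes. Wang and Duan~\cite{WD} separated
$C_{0E}$ from the quantum Lov\'asz bound of~\cite{DSW}, and Li~\cite{Li} has
recently done so for classical graphs. Concerning the shared state,
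Man\v{c}inska~\cite{Man} showed that maximally entangled states need not be
optimal for a single use of a classical channel. We know of no earlier example
with $C_{0U}<C_{0E}$, or in which attaining $C_{0E}$ was shown to need more
than $\log d$ ebits per use.

Our converse starts from the rank bound of Haemers~\cite{Haemers}, as extended
to non-commutative graphs by Gribling and Li~\cite{GL}. The main work is to
construct graphs for which this bound is constant but which have almost $d^2$
assisted codewords. For that we use the history states of Feynman and
Kitaev~\cite{Feynman,KSV}.

\medskip
Section~\ref{sec:codes} recalls the three kinds of codes, and
section~\ref{sec:converse} bounds the entanglement of a code from below. The
graphs and their codes are built in section~\ref{sec:clock}. The separations
and the trade-off follow in section~\ref{sec:appl}, and
section~\ref{sec:open} lists what remains open.

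\section{Non-commutative graphs and three kinds of assisted codes}
\label{sec:codes}
All Hilbert spaces are finite-dimensional, $|A|$ is the dimension of $A$, and
$\cL(A)$ is the space of operators on $A$. A channel with input space $A$ and
Kraus operators $K_j$ has the \emph{non-commutative graph}
$S=\operatorname{span}\{K_j^\dagger K_{j'}\} < \cL(A)$. A subspace arises in
this way if and only if $\1\in S=S^\dagger$, and parallel use of channels
corresponds to the tensor product of graphs~\cite{Duan,DSW}. It is therefore
enough to construct such subspaces.

Suppose that sender and receiver share a pure state on $A_0\ox B_0$, and that
the sender encodes the message $m$ by a channel from $A_0$ to $A$. This
produces a state $\omega_m$ on $A\ox B_0$, whose marginal on $B_0$ does not
depend on $m$. Conversely, by the uniqueness of purifications, any states with
a common marginal $\rho$ can be produced in this way from a purification of
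$\rho$. The definitions of~\cite[Sec.~III]{DSW} can thus be put as follows.

\begin{definition}
  \label{def:code}
  An \emph{assisted code} for $S<\cL(A)$ with $N$ messages is a family of
  states $\omega_1,\ldots,\omega_N$ on $A\ox B_0$, with a common marginal
  $\tr_A\omega_m=\rho$, such that for $m\neq m'$
  \begin{equation}
    \label{eq:orth}
    \bra{\psi}(G\ox\1)\ket{\psi'}=0
    \quad\text{for all } G\in S,\
    \ket{\psi}\in\operatorname{supp}\omega_m,\
    \ket{\psi'}\in\operatorname{supp}\omega_{m'}.
  \end{equation}
  Its \emph{Schmidt rank} is $\rank\rho$. The code is \emph{unitary} if all
  the $\omega_m$ are pure. In a \emph{generalised} code, eq.~(\ref{eq:orth})
  holds but the marginals on $B_0$ need only be positive definite. The largest
  $N$ in these three cases is $\calpha(S)$, $\calpha_U(S)$ and $\Galpha(S)$,
  respectively.
\end{definition}

Pure states on $A\ox B_0$ have the same marginal on $B_0$ exactly when they
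differ by unitaries on $A$, which explains the second name. A unitary code has
Schmidt rank at most $|A|$. Codes of each kind can be tensored, so that
\[
  C_{0U}(S)=\lim_{k\to\infty}\frac1k\log\calpha_U(S^{\ox k})
           =\sup_k\frac1k\log\calpha_U(S^{\ox k}),
\]
and likewise for $C_{0E}$ and $\widehat{C}_{0E}$. To describe limited
entanglement, for $\eta\geq0$ we let $C_{0E}(S;\eta)$ be the supremum of
$\frac1k\log N$ over all $k$ and all assisted codes for $S^{\ox k}$ with $N$
messages and Schmidt rank at most $2^{k\eta}$.

We shall use that the quantum Lov\'asz function
\[
  \cvartheta(S)=\sup_l\max\bigl\{\|\1+T\| :
                 T\in S^\perp\ox\cL(\CC^l),\ \1+T\geq0\bigr\}
\]
satisfies $C_{0E}(S)\leq\log\cvartheta(S)\leq2\log|A|$~\cite{DSW}.

A general code becomes unitary if the system which the sender would discard is
fed into further uses of the channel. This has a cost in rate.

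\begin{lemma}
  \label{lemma:dummy}
  Let $|A|\geq 2$. If $S<\cL(A)$ has an assisted code with $N$ messages in
  which every $\omega_m$ has rank at most $R$, then
  \[
    C_{0U}(S)\geq\frac{\log N}{1+\log R/\log|A|}.
  \]
\end{lemma}
\begin{proof}
The states of the $k$th tensor power of the code have rank at most $R^k$. They
can be purified on $l=\lceil k\log R/\log|A|\rceil$ further copies of $A$. The
purifications have a common marginal on $B_0^{\ox k}$, and they satisfy
eq.~(\ref{eq:orth}) for $S^{\ox k}\ox\cL(A^{\ox l})$, which contains
$S^{\ox(k+l)}$. Hence $\calpha_U(S^{\ox(k+l)})\geq N^k$, and we let
$k\to\infty$.
\end{proof}

\section{A lower bound on the entanglement of a code}
\label{sec:converse}
A channel with a small output space carries few messages, however much
entanglement is supplied. We want a weaker property, which restricts only
those codes that have little entanglement. It is obtained by allowing the
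inner product on the output space to be indefinite.

\begin{definition}
  \label{def:signed}
  A \emph{signed representation} of $S<\cL(A)$ consists of finitely many
  operators $F_e:A\to D$ and a Hermitian unitary $J$ on $D$, such that
  \[
    F_e^\dagger JF_{e'}\in S \ \text{ for all } e,e',
    \qquad
    \sum_e F_e^\dagger JF_e=\1.
  \]
  Its \emph{dimension} is $r=|D|$, and its \emph{weight} is
  $w=\bigl\|\sum_e F_e^\dagger F_e\bigr\|$.
\end{definition}

Signed representations of $S$ and $S'$ can be tensored to give one of
$S\ox S'$, and both dimension and weight then multiply.

The Haemers bound $\mathcal{H}(S)$ of~\cite{GL} is the least rank of a square
block matrix whose blocks lie in $S$ and whose diagonal blocks sum to $\1$.
The matrix $[F_e^\dagger JF_{e'}]_{e,e'}$ shows that $\mathcal{H}(S)\leq r$.
The case $p=0$ of the next proposition is the argument of~\cite{GL}, applied to
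$S\ox\CC\1_{B_0}$. The case $p=1$ is a non-commutative analogue of Li's trace
norm bound~\cite{Li}, from which we also take the use of the operator
$J\ox\rho$.

We need a standard inequality: every $G\geq0$ on $D\ox B_0$ satisfies
\begin{equation}
  \label{eq:twirl}
  G\leq|D|\,\1_D\ox\tr_D G.
\end{equation}
Indeed, the right hand side is the sum of the conjugates of $G$ by the $|D|^2$
Weyl unitaries on $D$, one of which is the identity.

\begin{proposition}
  \label{prop:converse}
  Let $S$ have a signed representation of dimension $r$ and weight $w$. Then
  every assisted code for $S^{\ox k}$ with $N$ messages and marginal $\rho$
  satisfies
  \begin{equation}
    \label{eq:converse}
    N\leq r^k\,(rw)^{pk}\,\tr\rho^p \qquad (0\leq p\leq1),
  \end{equation}
  where $\tr\rho^0$ means $\rank\rho$. In particular,
  \begin{equation}
    \label{eq:cap-bounds}
    C_{0E}(S;\eta)\leq\eta+\log r,\qquad
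    C_{0U}(S)\leq\log\bigl(r|A|\bigr),\qquad
    C_{0E}(S)\leq\log(r^2w).
  \end{equation}
\end{proposition}
\begin{proof}
By tensoring the representation, it suffices to treat $k=1$. Restricting
$B_0$ to the support of $\rho$, we may assume $\rho>0$. Write
$\omega_m=\sum_j\proj{\psi_{mj}}$, and let $Z_m$ be the matrix whose columns,
indexed by the pairs $(e,j)$, are
\[
  (F_e\ox\rho^{-1/2})\ket{\psi_{mj}}\in D\ox B_0.
\]
Put $\Gamma=J\ox\rho$. The entries of $Z_m^\dagger\Gamma Z_{m'}$ are
$\bra{\psi_{mj}}(F_e^\dagger JF_{e'}\ox\1)\ket{\psi_{m'j'}}$, so
\[
  Z_m^\dagger\Gamma Z_{m'}=0\quad(m\neq m'),
  \qquad
  \tr Z_m^\dagger\Gamma Z_m=1.
\]
Furthermore,
\[
  \tr_D Z_mZ_m^\dagger
   =\rho^{-1/2}\,\tr_A\Bigl[\Bigl(\sum_eF_e^\dagger F_e\ox\1\Bigr)\omega_m\Bigr]
    \rho^{-1/2}\leq w\1,
\]
and eq.~(\ref{eq:twirl}) gives $\|Z_m\|^2\leq rw$.

For each $m$, diagonalise $Z_m^\dagger\Gamma Z_m$ in an orthonormal basis, and
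apply $Z_m$ to those basis vectors which have a positive eigenvalue.
Collecting the results for all $m$, we obtain vectors
$\ket{u_1},\ldots,\ket{u_L}$ with
\[
  \bra{u_i}\Gamma\ket{u_{i'}}=\nu_i\delta_{ii'},\qquad
  \nu_1\geq\cdots\geq\nu_L>0,\qquad
  \|u_i\|^2\leq rw.
\]
The $\nu_i$ coming from any one message sum to at least $1$. Thus
$N\leq L\leq\rank\Gamma=r\rank\rho$, which is the case $p=0$.

Let $\gamma_1\geq\gamma_2\geq\cdots$ be the singular values of $\Gamma$. For
$l\leq L$, the vector $u=u_1\wedge\cdots\wedge u_l$ has squared norm at most
$(rw)^l$ by Hadamard's inequality. Therefore
\[
  \nu_1\cdots\nu_l
   =\det\bigl[\bra{u_i}\Gamma\ket{u_{i'}}\bigr]_{i,i'\leq l}
   =\bra{u}\,{\textstyle\bigwedge^l}\Gamma\,\ket{u}
   \leq(rw)^l\,\gamma_1\cdots\gamma_l .
\]
This says that $(\log\nu_i)_{i\leq L}$ is weakly majorised by
$(\log (rw\gamma_i))_{i\leq L}$. Increasing convex functions preserve weak
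majorisation~\cite[Sec.~II.3]{Bhatia}, so for $0<p\leq1$,
\[
  \sum_i\nu_i^p\leq(rw)^p\sum_i\gamma_i^p=(rw)^p\,r\tr\rho^p.
\]
As $x\mapsto x^p$ is subadditive, each message contributes at least $1$ to the
left hand side. This proves eq.~(\ref{eq:converse}). The first two bounds
in~(\ref{eq:cap-bounds}) follow from $p=0$, and the third from $p=1$.
\end{proof}

To separate $C_{0U}$ from $C_{0E}$, it is now enough to find a graph with
$\calpha(S)>r|A|$. We shall get $\calpha(S)$ close to $|A|^2$ with $r=5$.

\section{Clock graphs and history state codes}
\label{sec:clock}
Imagine that the receiver could borrow the sender's $n$ qudits one at a time,
let each interact with his share of the entangled state, and hand it back. He
could then decode a dense-coded message while never holding more than one of
her qudits. We shall put all stages of such a process into superposition, with
a clock register in the channel input. The graph compares consecutive clock
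values, and gives the receiver no access to the qudits at the last one.

\begin{definition}
  \label{def:clock}
  Let $q,n\geq2$ be integers and $\lambda>0$. Put $Q=\CC^q$,
  $H=Q_1\ox\cdots\ox Q_n=Q^{\ox n}$ and $A=\CC^{n+1}\ox H$, where the first
  factor of $A$ has basis $\ket{0},\ldots,\ket{n}$. The \emph{clock graph}
  $S(q,n,\lambda)<\cL(A)$ is spanned by $\proj{n}\ox\cL(H)$ and the operators
  \begin{equation}
    \label{eq:generators}
    G_{st}(X)=\ketbra{s-1}{t-1}\ox(\1_Q\ox X)
              -\lambda\,\ketbra{s}{t}\ox(X\ox\1_Q),
  \end{equation}
  for $1\leq s,t\leq n$ and $X\in\cL(Q^{\ox(n-1)})$.
\end{definition}

\begin{lemma}
  \label{lemma:rep}
  $S(q,n,\lambda)$ is a non-commutative graph. It has a signed representation
  of dimension $r=2q+1$ and weight $w=2(1+\lambda+\cdots+\lambda^n)-1$.
\end{lemma}
\begin{proof}
The space is self-adjoint, since $G_{st}(X)^\dagger=G_{ts}(X^\dagger)$. Define
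$c_0=0$ and $c_{t+1}=1+\lambda c_t$, and let $D=Q\oplus Q\oplus\CC$ and
$J=\1\oplus(-\1)\oplus1$. For $1\leq t\leq n$, and for $\ket{x}$ and $\ket{y}$
running through orthonormal bases of $Q^{\ox(n-1)}$ and $H$, set
\[
  F_{t,x}=\sqrt{c_t}\begin{bmatrix}
             \bra{t-1}\ox\1_Q\ox\bra{x}\\
             \sqrt{\lambda}\,\bra{t}\ox\bra{x}\ox\1_Q\\
             0\end{bmatrix},
  \qquad
  F_y=\sqrt{c_{n+1}}\begin{bmatrix}0\\0\\ \bra{n}\ox\bra{y}\end{bmatrix}.
\]
Then
\[
  F_{s,x}^\dagger JF_{t,x'}=\sqrt{c_sc_t}\,G_{st}(\ketbra{x}{x'}),
  \qquad
  F_y^\dagger JF_{y'}=c_{n+1}\proj{n}\ox\ketbra{y}{y'},
\]
and the mixed products vanish. Summing over all indices,
\[
  \sum_eF_e^\dagger JF_e=\sum_{t=0}^n(c_{t+1}-\lambda c_t)\proj{t}\ox\1=\1,
  \qquad
  \sum_eF_e^\dagger F_e=\sum_{t=0}^n(2c_{t+1}-1)\proj{t}\ox\1 .
\]
The first identity also shows $\1\in S(q,n,\lambda)$, and the second gives the
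weight.
\end{proof}

The dimension of this representation does not depend on $n$. To build codes,
take any space $B_0$ and any unitary $U$ on $Q\ox B_0$. Let $W$ be the unitary
on $H\ox B_0$ which applies $U$ to $Q_1\ox B_0$ and then rotates the qudits,
\[
  \ket{x_1}\ket{x_2}\cdots\ket{x_n}\longmapsto\ket{x_2}\cdots\ket{x_n}\ket{x_1}.
\]
The \emph{history} of a vector $\ket{\xi}\in H\ox B_0$ is the unnormalised
vector
\begin{equation}
  \label{eq:history}
  \ket{h(\xi)}=\sum_{t=0}^n\lambda^{-t/2}\,\ket{t}\ox W^t\ket{\xi}\in A\ox B_0 .
\end{equation}
(Histories with non-uniform weights are familiar from Hamiltonian complexity;
see for instance~\cite{BC}.)

\begin{lemma}
  \label{lemma:history}
  For all $\ket{\xi},\ket{\xi'}\in H\ox B_0$ and all $s,t,X$,
  $\ \bra{h(\xi)}\bigl(G_{st}(X)\ox\1\bigr)\ket{h(\xi')}=0$.
\end{lemma}
\begin{proof}
The left hand side equals
\[
  \lambda^{1-(s+t)/2}\,\bra{\xi}(W^\dagger)^{s-1}
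  \Bigl[\1_Q\ox X\ox\1_{B_0}-W^\dagger(X\ox\1_Q\ox\1_{B_0})W\Bigr]
  W^{t-1}\ket{\xi'}.
\]
Conjugation by the rotation turns $X\ox\1_Q$ into $\1_Q\ox X$. This acts only
on $Q_2,\ldots,Q_n$ and so commutes with $U$. Hence the bracket is zero.
\end{proof}

For histories, then, eq.~(\ref{eq:orth}) reduces to one requirement: at time
$n$, different messages must have orthogonal marginals on $B_0$. At first
sight this conflicts with the common marginal in Definition~\ref{def:code},
because the term $t=n$ has positive weight and reveals the message before the
channel is used. We resolve the conflict by arranging that every marginal
reached during the process is also a possible marginal at time $0$. The sender
can then cancel the contribution of the later times exactly, by starting less
often from those marginals. The following definition isolates what is needed
for one qudit.

\begin{definition}
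  \label{def:cell}
  An \emph{$M$-ary cell} for $Q$ consists of a Hilbert space $Y$, a finite set
  $I$ with a distinguished element $0$, a probability distribution $\pi$ on
  $I$ with $\pi(0)=1/M$, and two orthonormal systems $\{\ket{\phi_{\mu j}}\}$
  and $\{\ket{\chi_{\mu j}}\}$ in $Q\ox Y$. Both are indexed by the pairs
  $(\mu,j)$, where $\mu$ is one of $M$ symbols and $j\in I$. Writing
  $\sigma_{\mu j}=\tr_Q\proj{\phi_{\mu j}}$, we require:
  \begin{itemize}
    \item[(a)] $\sum_j\pi(j)\sigma_{\mu j}=\1/|Y|$ for every $\mu$;
    \item[(b)] $\tr_Q\proj{\chi_{\mu j}}=\sigma_{\mu0}$ for all $\mu$ and $j$;
    \item[(c)] the $M$ states $\sigma_{\mu0}$ have mutually orthogonal supports.
  \end{itemize}
\end{definition}

\begin{theorem}
  \label{thm:code}
  Suppose that $\CC^q$ has an $M$-ary cell with space $Y$, and that
  $\lambda\geq M$. Then $S(q,n,\lambda)$ has an assisted code with $M^n$
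  messages, which uses a maximally entangled state of Schmidt rank $n|Y|^n$.
\end{theorem}
\begin{proof}
The receiver holds a pointer and $n$ copies of $Y$ arranged in a circle,
\[
  B_0=\CC^{\ZZ_n}\ox\bigotimes_{l\in\ZZ_n}Y_l .
\]
Choose a unitary $V$ on $Q\ox Y$ with $V\ket{\phi_{\mu j}}=\ket{\chi_{\mu j}}$
for all $\mu,j$, and form histories with
\[
  U=\sum_{i\in\ZZ_n}\ketbra{i+1}{i}\ox V^{QY_i}.
\]
A message is a string of symbols $m=(\mu_l)_{l\in\ZZ_n}$. A
\emph{configuration} is a pair $z=(i,\bj)$ with $i\in\ZZ_n$ and
$\bj=(j_l)_{l\in\ZZ_n}\in I^n$. For each message and configuration define
\[
  \ket{\xi_{m,z}}=\ket{i}\ox\bigotimes_{l=0}^{n-1}
        \ket{\phi_{\mu_{i+l}\,j_{i+l}}}^{Q_{l+1}Y_{i+l}},
  \qquad
  \tau_m(z)=\proj{i}\ox\bigotimes_{l\in\ZZ_n}\sigma_{\mu_lj_l},
\]
so that $\tau_m(z)$ is the marginal of $\ket{\xi_{m,z}}$ on $B_0$. Let $f$ be
the map on configurations which replaces $j_i$ by $0$ and then $i$ by $i+1$.

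In $\ket{\xi_{m,z}}$ each $Y_l$ is paired with one qudit, and the copy at the
pointer is paired with the first qudit. An application of $W$ changes the
state of this pair from $\phi$ to $\chi$, advances the pointer, and brings the
partner of the next copy to the front. After $t\leq n$ steps the pairs
belonging to $Y_i,\ldots,Y_{i+t-1}$ have each been changed once, and the
states of the other pairs are as before. By (b),
\begin{equation}
  \label{eq:marginal}
  \tr_H W^t\proj{\xi_{m,z}}(W^\dagger)^t=\tau_m\bigl(f^t(z)\bigr)
  \qquad(0\leq t\leq n).
\end{equation}

We first check orthogonality. Let $m\neq m'$, and let $z,z'$ be any
configurations. Both $f^n(z)$ and $f^n(z')$ have $\bj=\mathbf{0}$. By
eq.~(\ref{eq:marginal}) and (c), the vectors $W^n\ket{\xi_{m,z}}$ and
$W^n\ket{\xi_{m',z'}}$ have orthogonally supported marginals on $B_0$. Thus
\begin{equation}
  \label{eq:hist-orth}
  \bra{h(\xi_{m,z})}(G\ox\1)\ket{h(\xi_{m',z'})}=0
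\end{equation}
for $G\in\proj{n}\ox\cL(H)$. By Lemma~\ref{lemma:history}, the same then holds
for all $G\in S(q,n,\lambda)$.

It remains to mix the histories so that the marginal is independent of $m$.
For weights $v(z)\geq0$, put
\begin{equation}
  \label{eq:codeword}
  \omega_m=\sum_z v(z)\proj{h(\xi_{m,z})}.
\end{equation}
Let $f_*$ be the push-forward of measures,
$(f_*v)(z)=\sum_{z':f(z')=z}v(z')$. Tracing out the clock removes the cross
terms between different times, so eq.~(\ref{eq:marginal}) gives
\begin{equation}
  \label{eq:total-marginal}
  \tr_A\omega_m=\sum_z\Bigl(\sum_{t=0}^n\lambda^{-t}f_*^tv\Bigr)(z)\,\tau_m(z).
\end{equation}
Consider the two probability distributions
\[
  u(i,\bj)=\frac1n\prod_l\pi(j_l),
  \qquad
  \delta(i,\bj)=\begin{cases}1/n&\text{if }\bj=\mathbf{0},\\
                             0&\text{otherwise}.\end{cases}
\]
The value $(f_*u)(i+1,\bj)$ is $u(i+1,\bj)/\pi(0)$ if $j_i=0$, and zero
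otherwise. Hence $f_*u\leq Mu\leq\lambda u$, and the weights
\[
  v=u-\lambda^{-1}f_*u+\frac{\lambda^{-(n+1)}}{\sum_{t=0}^n\lambda^{-t}}\,\delta
\]
are nonnegative. We also have $f_*^nu=\delta=f_*\delta$. The sum in
eq.~(\ref{eq:total-marginal}) therefore telescopes:
\[
  \sum_{t=0}^n\lambda^{-t}f_*^tv
   =u-\lambda^{-(n+1)}f_*^{n+1}u+\lambda^{-(n+1)}\delta=u .
\]
By (a), $\tr_A\omega_m=\sum_zu(z)\tau_m(z)=\1/|B_0|$ for every $m$. In
particular the $\omega_m$ are states, and by eq.~(\ref{eq:hist-orth}) they
form an assisted code.
\end{proof}

We need three cells. The first is a one-time pad, and the second combines it
with dense coding. The third achieves nearly the rate of the second with a
space of dimension only $M$, which is the least that condition (c) permits.

\begin{lemma}
  \label{lemma:cells}
  The space $\CC^q$ has $M$-ary cells with the following parameters:
  \begin{itemize}
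    \item[(i)] $M=|Y|=q$;
    \item[(ii)] $M=q^2$ and $|Y|=q^3$;
    \item[(iii)] $M=|Y|=a^4$, provided $q=a^2+2a$ for an integer $a\geq2$.
  \end{itemize}
  For the first cell, the states $\omega_m$ in Theorem~\ref{thm:code} can be
  taken to have rank at most $n$.
\end{lemma}
\begin{proof}
(i) Let $\mu,j\in\ZZ_q$, let $\pi$ be uniform, and put
$\ket{\phi_{\mu j}}=\ket{j}\ket{\mu+j}$ and
$\ket{\chi_{\mu j}}=\ket{j}\ket{\mu}$. Both systems are orthonormal, and
$\sigma_{\mu j}=\proj{\mu+j}$ gives (a)--(c).

For the statement on ranks, replace eq.~(\ref{eq:codeword}) by
\[
  \omega_m'=\sum_{i\in\ZZ_n}\proj{\psi_{mi}},
  \qquad
  \ket{\psi_{mi}}=\sum_{\bj}\sqrt{v(i,\bj)}\,\ket{h(\xi_{m,(i,\bj)})}.
\]
In $W^t\ket{\xi_{m,(i,\bj)}}$, the register $H$ is in the basis state
$\ket{j_{i+t}}\ket{j_{i+t+1}}\cdots\ket{j_{i+t+n-1}}$. For fixed $i$, the
terms with different $(t,\bj)$ are thus orthogonal on $A$, and so
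$\tr_A\omega_m'=\tr_A\omega_m$. Eq.~(\ref{eq:orth}) still follows from
eq.~(\ref{eq:hist-orth}).

\smallskip
(ii) Let $\mu,j\in\ZZ_{q^2}$, let $\pi$ be uniform, and let
$Y=Q'\ox\CC^{q^2}$ with $Q'\simeq Q$. Take an orthonormal basis
$\{\ket{\Phi_j}\}$ of $Q\ox Q'$ consisting of maximally entangled vectors, and
put
\[
  \ket{\phi_{\mu j}}=\ket{\Phi_j}\ket{\mu+j},
  \qquad
  \ket{\chi_{\mu j}}=\ket{\Phi_j}\ket{\mu}.
\]
Again both systems are orthonormal, and
$\sigma_{\mu j}=\frac1q\1\ox\proj{\mu+j}$ gives (a)--(c).

\smallskip
(iii) The symbols are $\mu=(\mu_1,\mu_2,\mu_3)\in\ZZ_{a^2}\times\ZZ_a\times\ZZ_a$.
Write
\[
  Q=Q^{(1)}\oplus Q^{(2)}\oplus Q^{(3)},
  \qquad
  Y=Y^{(1)}\ox Y^{(2)}\ox Y^{(3)},
\]
where in both cases the three spaces have dimensions $a^2$, $a$ and $a$. The
symbols label the standard basis of $Y$. Choose orthonormal bases of maximally
entangled vectors: $a^4$ vectors $\ket{\Phi_\mu}$ in
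$Q^{(1)}\ox(Y^{(2)}\ox Y^{(3)})$, and $a^2$ vectors $\ket{\Psi_{\mu_2\mu_3}}$
in $Q^{(2)}\ox Y^{(3)}$. The indices $j$ come in three types:
\begin{align*}
  \ket{\phi_{\mu,(1,g)}}&=\ket{\mu_1+g}^{Y^{(1)}}\ket{\Phi_\mu},
     & g&\in\ZZ_{a^2}\setminus\{0\}, & \pi(1,g)&=a^{-2},\\
  \ket{\phi_{\mu,(2,g)}}&=\ket{\mu_1}^{Y^{(1)}}\ket{\mu_2+g}^{Y^{(2)}}
                          \ket{\Psi_{\mu_2\mu_3}},
     & g&\in\ZZ_a\setminus\{0\}, & \pi(2,g)&=a^{-3},\\
  \ket{\phi_{\mu,(3,g)}}&=\ket{g}^{Q^{(3)}}\ket{\mu_1,\mu_2,\mu_3+g}^{Y},
     & g&\in\ZZ_a, & \pi(3,g)&=a^{-4}.
\end{align*}
The distinguished index is $(3,0)$. Vectors of different types are orthogonal,
because they use different summands of $Q$. Within one type, the vectors are
tensor products of basis vectors which together determine $\mu$ and $g$. So
the system is orthonormal.

For fixed $\mu$, the states $\sigma_{\mu j}$ are the normalised coordinate
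projectors onto the sets
\[
  \{\mu_1+g\}\times\ZZ_a\times\ZZ_a,\qquad
  \{\mu_1\}\times\{\mu_2+g\}\times\ZZ_a,\qquad
  \{(\mu_1,\mu_2,\mu_3+g)\},
\]
with $g$ in the ranges above. These sets partition the basis of $Y$, and
$\pi(j)$ is the size of the corresponding set divided by $a^4$. Thus $\pi$ is
a probability distribution and (a) holds. Since $\sigma_{\mu0}=\proj{\mu}$, so
does (c). Finally $|I|=q-2$, so we can pick orthonormal vectors
$\ket{e_j}\in Q$, $j\in I$, and satisfy (b) with
$\ket{\chi_{\mu j}}=\ket{e_j}\ket{\mu}$.
\end{proof}

\section{Applications and discussion}
\label{sec:appl}
Taking qubits gives the separation announced in section~\ref{sec:intro}. We
write $H_p(\rho)=\frac{1}{1-p}\log\tr\rho^p$ for the R\'enyi entropy.

\begin{theorem}
  \label{thm:main}
  For $n\geq2$, the graph $S_n=S(2,n,4)$, on a space of dimension
  $d=(n+1)2^n$, has $\calpha(S_n)\geq4^n$ and
  \[
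    2n\leq C_{0E}(S_n)\leq2n+7,
    \qquad
    n-\log n\leq C_{0U}(S_n)\leq n+\log(5n+5).
  \]
  Hence $C_{0U}(S_n)<C_{0E}(S_n)$ for $n\geq5$, and
  $C_{0E}(S_n)/C_{0U}(S_n)\to2$ as $n\to\infty$.

  Every assisted code for $S_n^{\ox k}$ with $N$ messages has Schmidt rank at
  least $N/5^k$. If $N\geq4^{nk}$, its marginal satisfies
  \[
    \frac1kH_p(\rho)\geq2n-\frac{7}{1-p}\qquad(0\leq p<1).
  \]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:code} with cell (ii) gives $\calpha(S_n)\geq4^n$. With cell
(i) it gives $2^n$ messages and states of rank at most $n$. Since
$\log d\geq n$, Lemma~\ref{lemma:dummy} yields
\[
  C_{0U}(S_n)\geq\frac{n}{1+(\log n)/n}\geq n-\log n .
\]
By Lemma~\ref{lemma:rep}, $S_n$ has a signed representation with $r=5$ and
$w<\frac83\,4^n$, so that $rw<14\cdot4^n$. The upper bounds on the capacities
and the bound on the Schmidt rank now follow from
Proposition~\ref{prop:converse}, because $\log70<7$. For $N\geq4^{nk}$,
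eq.~(\ref{eq:converse}) implies
\[
  2n\leq\log5+p\,(2n+\log14)+\frac{1-p}{k}H_p(\rho),
\]
which gives the entropy bound. The strict inequality between the capacities
holds because $5n+5<2^n$ for $n\geq5$.
\end{proof}

For $n=5$ we get a channel with input dimension $192$ that carries $1024$
messages in a single use. With unitary encodings, $k$ uses carry at most
$960^k$ messages, for every $k$.

\begin{remark}
Our codes use maximally entangled states, so what matters here is the amount
of entanglement and not a special Schmidt spectrum. The effect also disappears
once a vanishing error is allowed. For any channel with graph $S_n$, every
rate below $2n$ is then achievable with unitary encodings and at most
$\log d=n+\log(n+1)$ ebits per use~\cite{BSST,HDW}.
\end{remark}

The code for $S_n$ spends $3n+\log n$ ebits, whereas the lower bound is about
$2n$. The third cell closes this gap, at the price of a slowly growing $q$.
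The result is a family of channels that turn ebits into bits one for one, all
the way from $0$ to $2\log d$.

\begin{theorem}
  \label{thm:tradeoff}
  For $n\geq2$, let $S=S(n^2+2n,\,n,\,n^4)$, on a space of dimension
  $d=(n+1)(n^2+2n)^n$. Then for every $\eta\geq0$,
  \[
    \bigl|\,C_{0E}(S;\eta)-\min\{\eta,\,2\log d\}\,\bigr|\leq2\log\log d+6 .
  \]
\end{theorem}
\begin{proof}
As $n+1\leq\log d$, it suffices to bound the difference by $2\log(n+1)+6$. The
representation of Lemma~\ref{lemma:rep} has $r<2(n+1)^2$. Hence
$C_{0E}(S;\eta)\leq\eta+2\log(n+1)+1$, and we always have
$C_{0E}(S;\eta)\leq2\log d$.

In the other direction, cell (iii) with $a=n$ gives a code with $N=n^{4n}$
messages and Schmidt rank $nN$. Since $(1+2/n)^{2n}<e^4<2^6$,
\[
  \log N\geq2\log d-2\log(n+1)-6 .
\]
This settles the case $\eta\geq\log(nN)$. For smaller $\eta$, apply the code
to $\lfloor k\eta/\log(nN)\rfloor$ out of $k$ channel uses, and send a fixed
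state through the others. As $k\to\infty$, the rate tends to
$\eta\log N/\log(nN)\geq\eta-\log n$.
\end{proof}

Next we compare $\mathcal{H}$ with its positive semidefinite version, the
orthogonal rank $\overline{\xi}(S)$. This is the least output dimension of a
channel whose graph is contained in $S$; see~\cite{GL}. Such a channel is a
signed representation with $J=\1$ and $w=1$, so
$\calpha(S)\leq\overline{\xi}(S)^2$ by Proposition~\ref{prop:converse}. No
function of $\mathcal{H}(S)$ can take the place of $\overline{\xi}(S)^2$ here.
Indeed, Lemma~\ref{lemma:rep}, Theorem~\ref{thm:main} and $n+1\leq\log d$ give
the following.

\begin{corollary}
  \label{cor:haemers}
  The graphs $S_n$, in dimension $d=(n+1)2^n$, satisfy
  \[
    \mathcal{H}(S_n)\leq5,\qquad
    \cvartheta(S_n)\geq\calpha(S_n)\geq\frac{d^2}{\log^2d},\qquad
    \overline{\xi}(S_n)\geq\frac{d}{\log d}.
  \]
\end{corollary}

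Every graph in dimension $d$ has $\cvartheta\leq d^2$ and
$\overline{\xi}\leq d$, so these gaps are optimal up to logarithmic factors.

\medskip
The clock graphs also distinguish the generalised independence number. The
assumption $\lambda\geq M$ in Theorem~\ref{thm:code} served only to equalise
the marginals, which a generalised code need not do.

\begin{proposition}
  \label{prop:generalised}
  For every $\lambda>0$, $\Galpha\bigl(S(q,n,\lambda)\bigr)\geq q^{2n}$. If
  $\lambda<q^{-2}$, then
  \[
    \cvartheta\bigl(S(q,n,\lambda)\bigr)\leq1+\frac{q^2}{1-\lambda q^2}.
  \]
  In particular, $S_n'=S(2,n,\frac1{20})$ has $\cvartheta(S_n')\leq6$ and
  $\Galpha(S_n')\geq4^n$.
\end{proposition}
\begin{proof}
Let $\Lambda=\sum_t(q^2/\lambda)^{t/2}\proj{t}\ox\1$. The map
$G\mapsto\Lambda G\Lambda$ takes each generator of $S(q,n,\lambda)$ to a
multiple of the corresponding generator of $S(q,n,q^2)$. The latter graph has
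an assisted code $\{\omega_m\}$ with $q^{2n}$ messages and maximally mixed
marginal, by Theorem~\ref{thm:code} with cell (ii). The operators
$(\Lambda\ox\1)\omega_m(\Lambda\ox\1)$ then satisfy eq.~(\ref{eq:orth}) for
$S(q,n,\lambda)$. Their marginals are positive definite because $\Lambda$ is,
so after normalisation they form a generalised code.

Now let $T\in S(q,n,\lambda)^\perp\ox\cL(\CC^l)$ with $G=\1+T\geq0$. In terms
of blocks with respect to the clock, orthogonality to the graph means
\[
  T_{nn}=0,\qquad
  \tr_{Q_1}T_{s-1,t-1}=\lambda\tr_{Q_n}T_{st}\quad(1\leq s,t\leq n).
\]
Let $G'$ and $G''$ be the compressions of $G$ to the clock values
$0,\ldots,n-1$ and $1,\ldots,n$. Identifying these two ranges in order, we get
\[
  \tr_{Q_1}G'=q(1-\lambda)\1+\lambda\tr_{Q_n}G''
     \leq q\bigl(1-\lambda+\lambda\|G\|\bigr)\1 .
\]
The norm of a positive semidefinite $2\times2$ block matrix is at most the sum
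of the norms of its diagonal blocks, and $G_{nn}=\1$. Together with
eq.~(\ref{eq:twirl}), this gives
\[
  \|G\|-1\leq\|G'\|\leq q^2\bigl(1+\lambda(\|G\|-1)\bigr).
\]
Solving for $\|G\|$ proves the bound.
\end{proof}

Putting the two examples side by side answers the question of~\cite{DSW} for
all three capacities with a single graph.

\begin{corollary}
  \label{cor:three}
  For $n\geq14$, the graph $S=S_{2n}\ox S_n'$ satisfies
  $C_{0U}(S)<C_{0E}(S)<\widehat{C}_{0E}(S)$.
\end{corollary}
\begin{proof}
Tensoring codes gives $C_{0E}(S)\geq4n$ and $\widehat{C}_{0E}(S)\geq6n$. The
representation of $S_n'$ in Lemma~\ref{lemma:rep} has dimension $5$ and weight
less than $21/19$. So $S$ has a signed representation with $r=25$ and
$r^2w<70\cdot4^{2n}\cdot28<2^{4n+11}$. By~(\ref{eq:cap-bounds}), for
$n\geq14$,
\[
  C_{0U}(S)\leq3n+\log\bigl(25(2n+1)(n+1)\bigr)<4n,
  \qquad
  C_{0E}(S)\leq4n+11<6n. \qedhere
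\]
\end{proof}

\section{How much entanglement is enough?}
\label{sec:open}
Suppose that $\eta(d)$ ebits per use suffice to attain $C_{0E}$ for every
channel of input dimension $d$. By Theorem~\ref{thm:main},
$\eta(d)\geq2\log d-O(\log\log d)$ for $d=(n+1)2^n$. We do not know whether any
finite $\eta(d)$ exists for all $d$, and we close with three related
questions.

\begin{itemize}
  \item Can $C_{0E}/C_{0U}$ be much larger than $2$, and can a channel need
  more than $2\log d$ ebits per use? The latter would require a different
  converse. Since $N\leq(r^2w)^k$, eq.~(\ref{eq:converse}) never certifies an
  entropy above $\log N\leq2k\log d$.

  \item Must the von Neumann entropy of the shared state also approach
  $2\log d$ per use for the graphs $S_n$? The bound in Theorem~\ref{thm:main}
  degenerates as $p\to1$.

  \item Is $C_{0U}=C_{0E}$ for classical channels? A classical channel with
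  $d$ inputs has $C_{0E}\leq\log d$, so the bound $C_{0U}\leq\log(rd)$ cannot
  separate them.
\end{itemize}

\end{document}
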